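# The Critical Batch Size of Layer-wise Natural Gradient and K-FAC in Wide Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training of wide neural networks with block-diagonal natural gradient descent and with K-FAC. In practice, the mini-batch that supplies the gradient also enters the curvature estimate. Available guarantees for these methods avoid this coupling, either by using the full training set or by assuming independence. We determine when the coupled methods converge for ReLU networks with biases in the infinite-width regime. If the damping is $\lambda$ times the trace of the curvature, the critical batch size has order $\lambda^{-3/2}$. Above this size, both methods converge linearly on every training set, at the full-batch rate up to a logarithmic factor. Below it, and beyond a fixed minimum size, there are training sets on which no learning rate schedule converges in mean square, and on which Robbins–Monro schedules diverge almost surely. For K-FAC, this negative result is proved for networks with at least two hidden layers. In particular, without damping no batch size is large enough for all training sets. A moving average of the curvature changes the effective batch size but does not remove the threshold. The analysis starts from viewing the layers as the nodes of a distributed continual learner.

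## I. Introduction

Natural gradient descent [1] preconditions the gradient with the inverse of the Fisher matrix. For large networks, this matrix is commonly replaced by its layer-wise diagonal blocks [2]. We call the resulting method BD-NGD. K-FAC [3] further replaces each block by a Kronecker product.

These approximations are well understood when every iteration uses the whole training set. Zhang, Martens and Grosse [4] proved linear convergence of K-FAC for overparameterized two-layer networks. Karakida and Osawa [5] showed that, for infinitely wide deep networks, BD-NGD and K-FAC can fit the training data as fast as exact natural gradient. A related guarantee for smaller blocks is given in [6].

The methods are, however, run on mini-batches, and the current batch enters both the gradient and the curvature. The expected update is then no longer a preconditioned gradient. Stochastic analyses usually remove this difficulty by assuming that the two estimates are independent, as in [7, Assumption B.3]. Biases caused by sharing a batch are documented in [8]. For the *exact* Fisher matrix, the coupled iteration is a randomized projection method and has convergence guarantees [9], [10]. For layer-wise approximations, it has to our knowledge remained open whether the coupled iteration converges, and how large the batches must be.

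We approach this question through the work of Hellkvist, Özçelikkale and Ahlén [11] on continual learning with the distributed algorithm CoCoA [12]. There, each node fits the common residual with its own block of features, and the updates are averaged. In the overparameterized case, one round is an oblique projection. It fits the current task exactly, yet a sequence of such rounds can amplify the error. Their analysis uses the symmetry of the data to reduce the expected dynamics to a few scalars. Undamped BD-NGD is this same iteration, with layers as nodes and mini-batches as tasks. We carry the viewpoint and the symmetry reduction over to the kernels of a deep network.

**The paper establishes the following results** for batch size $b$ and relative damping $\lambda$:

- If $b\ge C\lambda^{-3/2}$, then BD-NGD and K-FAC converge linearly on every training set. The condition involves neither the number of samples, nor their dimension, nor the conditioning of the kernel (Theorem 1).
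- If $b_0\le b\le c\lambda^{-3/2}$, then on some training set the expected update has a negative eigenvalue, so that no learning rate schedule helps. For K-FAC this requires two hidden layers (Theorem 2).
- With suitable damping, the iteration bound of BD-NGD improves on that of SGD by a factor of up to $b^{2/3}$, ignoring logarithms (Corollary 2).
- If the curvature is a moving average with weight $\alpha$ on the current batch, the same threshold applies to $b/\alpha$ (Corollary 3).

The exponent $3/2$ is not explained by estimation error. About $\lambda^{-1}\log(1/\lambda)$ samples already approximate the damped curvature within a constant factor; see Lemma 5 and the related sample bounds in [13]. Thus the methods can diverge although their curvature estimates are accurate, and although both their full-batch versions and mini-batch exact natural gradient converge.

Section II sets up the problem, and Section III contains the results. Sections IV and V discuss their scope and conclude. All results are analytical, and the proofs are in the Appendix.

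**Notation:** The Hadamard product is $\odot$, the pseudoinverse is $(\cdot)^+$, and $\preceq$ is the semidefinite order. For a list $B$ of indices, $K[B,B]$ is the corresponding submatrix of $K$, with repetitions. Unless stated otherwise, constants depend only on the depth $L$ and the bias level $\beta$ defined below.

## II. Problem Statement

### A. Network and Data

A *training set* consists of distinct unit vectors $x_1,\dots,x_N$, labels $y_i\in\mathbb R$, and sampling probabilities $p_i>0$. The loss is $\frac12\sum_ip_i(f(x_i)-y_i)^2$.

The network has $L\ge2$ layers, hidden width $n$ and bias level $\beta\in(0,1)$:

$$
a_1=\big(\sqrt{1-\beta}\,x,\ \sqrt\beta\big),\qquad o_l=W_la_l,\qquad a_{l+1}=\Big(\sqrt{\tfrac{2(1-\beta)}{n}}\,\mathrm{ReLU}(o_l),\ \sqrt\beta\Big).
$$

Its scalar output is $f=o_L$. The entries of $W_l$ are initialized as independent standard Gaussians. The gradient of $f$ with respect to $W_l$ is $g_la_l^\top$, where $g_l=\partial f/\partial o_l$.

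Define

$$
\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi},
$$

$$
A_1(u)=\beta+(1-\beta)u,\quad A_{l+1}=\beta+(1-\beta)\kappa_1(A_l),\quad G_l=\prod_{j=l}^{L-1}\kappa_0(A_j),\quad \Theta_l=A_lG_l,
\tag{1}
$$

with $G_L=1$. As $n\to\infty$, the inner products of the vectors $a_l$ and $g_l$ at two inputs with $x^\top x'=u$ tend to $A_l(u)$ and $(1-\beta)^{L-l}G_l(u)$, respectively [5], [14], [15]. The neural tangent kernel is $\Theta=\sum_l(1-\beta)^{L-l}\Theta_l$. We use the same symbol for a kernel and for its $N\times N$ matrix on the training set.

As in [5], we study the *infinite-width dynamics*. The network is linearized at initialization, its features have these limiting inner products, and its initial outputs are centered Gaussian with covariance $A_L$.

### B. Layer-wise Natural Gradient with Mini-batches

For a feature map $\psi$ and a batch $B$ of size $b$, let

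$$
\hat\Sigma[\psi]=\frac1b\sum_{j\in B}\psi(x_j)\psi(x_j)^\top,\qquad \hat C[\psi]=\hat\Sigma[\psi]+\lambda\,\mathrm{tr}(\hat\Sigma[\psi])\,I .
$$

Scaling the damping by the trace, as in [16], makes $\lambda\ge0$ dimensionless.

> **Algorithm 1** (iteration $t$)
>
> 1. Draw a list $B_t$ of $b$ independent indices from $p$.
> 2. For each layer, compute $\nabla_l=\frac1b\sum_{j\in B_t}(f(x_j)-y_j)\,g_l(x_j)a_l(x_j)^\top$.
> 3. Update all layers by one of the following rules.
>    - BD-NGD: $\ \mathrm{vec}\,W_l\leftarrow\mathrm{vec}\,W_l-\frac{\eta_t}{L}\,\hat C[a_l\otimes g_l]^+\,\mathrm{vec}\,\nabla_l$.
>    - K-FAC: $\ W_l\leftarrow W_l-\frac{\eta_t}{L}\,\hat C[g_l]^+\,\nabla_l\,\hat C[a_l]^+$.

To treat both methods together, we give each layer a list $\mathcal K_l$ of $q$ *factors*:

| Method | $q$ | Factors $\mathcal K_l$ | Scale $\Lambda=\lambda^{1-q}$ |
|---|---|---|---|
| BD-NGD | 1 | $\Theta_l$ | $1$ |
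| K-FAC | 2 | $G_l,\ A_l$ | $1/\lambda$ |

Each factor $K$ is the Gram matrix of unit vectors $\psi_1,\dots,\psi_N$. Put $\rho=b\lambda$, $\Sigma_B=\sum_{k\in B}\psi_k\psi_k^\top$ and $\Sigma=\sum_kp_k\psi_k\psi_k^\top$. For $\lambda>0$ and any list $B$, define

$$
K_B(i,j)=\psi_i^\top(I+\Sigma_B/\rho)^{-1}\psi_j,\qquad \bar K(i,j)=\psi_i^\top(I+\Sigma/\lambda)^{-1}\psi_j .
\tag{2}
$$

The matrix $K_B$ is the conditional covariance of a Gaussian process with kernel $K$, observed on $B$ with noise variance $\rho$. For $\rho=0$ we define it as a limit. We write $Z_{l,B}$ and $\bar Z_l$ for the Hadamard products of $K_B$ and of $\bar K$ over $K\in\mathcal K_l$.

### C. Performance Metrics

Let $r_t=(f(x_i)-y_i)_{i\le N}$ be the residual at iteration $t$. Put $\Pi=\mathrm{diag}(p_i)$ and $\langle v,w\rangle_p=v^*\Pi w$, so that $\|r_t\|_p^2$ is twice the training loss. If $H$ is positive definite and self-adjoint for this inner product, we write $\|v\|_H^2=\langle v,Hv\rangle_p$.

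We consider convergence of $r_t$ both in mean square and almost surely. The *critical batch size* $b^*(\lambda)$ is the least integer with the following property: for every $b\ge b^*(\lambda)$ and every training set, some constant learning rate gives $\mathbb E\|r_t\|_p^2\to0$. It is infinite if there is no such integer.

### D. Two Benchmarks

The first benchmark is mini-batch natural gradient with the exact Fisher matrix. In the linearized model it is a regularized block Kaczmarz method, and it converges at every batch size and damping [10].

The second is the full-batch version of Algorithm 1. For $\lambda>0$, its recursion is $r_{t+1}=(I-\eta_t\bar P)r_t$, where

$$
\bar P=\frac{1}{L\lambda^q}\sum_{l=1}^L\bar Z_l\,\Pi .
\tag{3}
$$

The operator $\bar P$ is self-adjoint, with spectrum in $(0,\Lambda]$; see Appendix E. We set

$$
\gamma=\lambda_{\min}(\bar P)/\Lambda .
$$

With learning rate $1/\Lambda$, the full-batch method contracts the residual by a factor $1-\gamma$ per iteration.

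## III. Convergence and Divergence

### A. Preliminaries

The first lemma extends the recursion of [11, Lemma 1] to damping and Kronecker factors, and computes its mean. Let $N_B$ be the diagonal matrix of the multiplicities of the indices in $B$. Throughout, $B'$ denotes a list of $b-1$ independent draws from $p$.

**Lemma 1.** *For $\lambda\ge0$, the residual satisfies $r_{t+1}=(I-\eta_tP_{B_t})r_t$, where $P_B$ is a matrix determined by the batch. If $\lambda>0$, then*

$$
P_B=\frac{1}{Lb\lambda^q}\sum_lZ_{l,B}N_B,\qquad
M:=\mathbb EP_B=\frac{b^q}{L}\sum_l\mathbb E\big[Z_{l,B'}D_{l,B'}\big]\Pi,
\tag{4}
$$

*where $D_{l,B'}$ is diagonal with entries $\prod_{K\in\mathcal K_l}(\rho+K_{B'}(j,j))^{-1}$.*

Proof: Appendix B.

Each $Z_{l,B'}$ is positive semidefinite. The coupling appears through $D_{l,B'}$, which gives larger weight to a sample that the rest of the batch predicts well. Since the layers weight the samples differently, $M$ need not have positive eigenvalues.

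To control these weights, we use the following property of the network.

**Lemma 2.** *There is a constant $C_0$ such that, on every training set, each layer has a positive definite factor $K^\circ$ with*

$$
K\odot K^\circ\preceq C_0K^\circ\qquad\text{for all }K\in\mathcal K_l .
$$

Proof: Appendix C.

**Lemma 3.** *Let $b\lambda^{3/2}\ge3C_0$. Then $M=H+R$, where*

$$
H=\frac{b^q}{L(1+\rho)^q}\sum_l\mathbb E[Z_{l,B'}]\,\Pi
$$

*is self-adjoint and positive definite, and $|\langle v,Rw\rangle_p|\le\frac12\|v\|_H\|w\|_H$ for all $v,w\in\mathbb C^N$.*

Proof: Appendix D.

### B. The Critical Batch Size

We first give the convergence guarantee.

**Theorem 1.** *Let $L\ge2$. There is a constant $C$ such that the following holds for both methods and every training set. If $0<\lambda\le1$ and $b\ge C\lambda^{-3/2}$, then every constant learning rate*

$$
0<\eta\le\frac{1}{2\cdot10^4\,\Lambda\log(e/\gamma)}
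$$

*gives*

$$
\mathbb E\|r_t\|_p^2\le\frac{576}{\gamma}\Big(1-\frac{\eta\Lambda\gamma}{64}\Big)^t\,\mathbb E\|r_0\|_p^2 .
\tag{5}
$$

Proof: Appendix E.

The next theorem shows that the condition on $b$ cannot be weakened by more than a constant factor. We call a deterministic schedule *Robbins–Monro* if $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$, and $0<\eta_t<1/\sup\|P\|$. Here the supremum is over all possible update matrices.

**Theorem 2.** *Consider BD-NGD with $L\ge2$, or K-FAC with $L\ge3$. There are constants $b_0,c>0$ such that the following holds whenever $b\ge b_0$, $\lambda\ge0$ and $b\lambda^{3/2}\le c$. There is a training set of $N=O((1+b\lambda)^2)$ linearly independent inputs on which $M$ has a negative eigenvalue $-a$. On this training set, for every choice of labels:*

1. *There is $c'>0$ such that every deterministic schedule $\eta_t\ge0$ gives*
$$
\mathbb E\|r_t\|_p^2\ge c'\prod_{s<t}(1+a\eta_s)^2 .
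$$
2. *Every Robbins–Monro schedule gives $\|r_t\|_p\to\infty$ almost surely.*

Proof: Appendix F.

**Corollary 1.** *For the networks of Theorem 2, $b^*(\lambda)=\Theta(\lambda^{-3/2})$ as $\lambda\downarrow0$, and $b^*(0)=\infty$.*

Proof: Combine the two theorems.

**Remark 1.** The lower limit $b_0$ cannot be dropped. For $b=1$, both methods are SGD for the fixed kernel $\sum_l\Theta_l$, up to a rescaling of the learning rate, and hence converge for small learning rates. Increasing the batch size can therefore destroy convergence.

**Remark 2.** The probabilities in Theorem 2 can be taken rational, which amounts to uniform sampling from a list with repeated inputs. For $\lambda>0$, the matrix $M$ is continuous in the inputs. The repeated inputs can then be moved slightly apart while an eigenvalue with negative real part remains. The proof of conclusions 1 and 2 needs only such an eigenvalue. Thus divergence also occurs under uniform sampling of distinct inputs.

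### C. Origin of the Exponent

We describe the construction informally. Most of the probability lies on $m$ orthogonal *anchors*. There are also two classes of rare *probes*, only one of which is correlated with the anchors. By symmetry, $M$ has a two-dimensional invariant subspace, with one coordinate for each class.

On this subspace, the two classes look the same to the kernels, up to an offset $\delta$ that we choose and an error of order $1/m$. The weights in (4) do distinguish them, by a relative amount of order $1/(1+\rho)$ that depends on the layer. The determinant of the resulting $2\times2$ matrix has the form

$$
\text{const}\cdot\frac{\delta}{1+\rho}+O\Big(\delta^2+\frac1m\Big).
$$

It is negative for a suitable $\delta$ once $m\gg(1+\rho)^2$. For the anchors to affect the weights, each must occur more than about $1+\rho$ times per batch. Both requirements can be met when $b\gg(1+\rho)^3$, which for large $b$ means $b\lambda^{3/2}\ll1$.

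### D. Comparisons with SGD and Distributed Continual Learning

The damping required by Theorem 1 is small enough for preconditioning to remain useful. Let $\mu=\lambda_{\min}(\Theta\Pi)$.

**Corollary 2.** *For BD-NGD, $\gamma\ge c_1\mu/(\mu+\lambda)$ for a constant $c_1>0$. Hence, with $b\ge C$ and $\lambda=(C/b)^{2/3}$, the expected loss is reduced by any fixed factor within $\tilde O(1+b^{-2/3}/\mu)$ iterations. Here $\tilde O$ hides logarithmic factors.*

Proof: Appendix G.

For comparison, $\Theta\Pi$ has an eigenvalue of at least $\beta$. SGD with a constant learning rate is therefore stable in the mean only if $\eta\le2/\beta$. Its slowest mode then needs order $1/\mu$ iterations, whatever the batch size.

For $\lambda=0$ and $\eta=1$, a step of BD-NGD is the CoCoA round of [11] with $L$ nodes. In the isotropic Gaussian model studied there, the mean of the update matrix is positive and diagonal, so the divergence found in [11] is a second-moment effect. In Theorem 2 the mean itself is unstable. This is why reducing the learning rate does not help.

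### E. Moving Averages of the Curvature

Implementations usually replace each $\hat\Sigma[\psi]$ by a moving average [3], with weight $\alpha\in(0,1]$ on the current batch and weight $1-\alpha$ on the previous average. The gradient is still computed on the current batch.

**Corollary 3.** *Let $0<\lambda\le1$, and use this moving average with a Robbins–Monro schedule.*

1. *If $b/\alpha\ge3C_0\lambda^{-3/2}$, then $r_t\to0$ almost surely on every training set.*
2. *For the networks of Theorem 2, if $b_0\le b/\alpha\le c\lambda^{-3/2}$, then $\|r_t\|_p\to\infty$ almost surely on some training set.*

Proof: Appendix H.

## IV. Discussions

Corollaries 1 and 3 say that the relative damping needed for a guarantee on all training sets has order $(\alpha/b)^{2/3}$. If less damping is desired, the coupling can instead be removed. With an independent curvature batch and $\lambda>0$, the mean update is a multiple of $\sum_l\mathbb E[Z_{l,B}]\Pi$, which is positive definite.

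The threshold is a worst-case statement. The training set in Theorem 2 depends on $b$ and $\lambda$, its divergence may be slow, and the constants are not optimized. We prove almost sure divergence for Robbins–Monro schedules. For constant learning rates, we prove divergence in mean square only.

The results concern the infinite-width dynamics and do not address feature learning. The proofs also use the bias terms, in particular in Lemma 2. For K-FAC with a single hidden layer, Theorem 1 applies, but we do not have a matching lower bound.

## V. Conclusions

We have determined when layer-wise natural gradient methods converge on wide ReLU networks if the gradient and the curvature share a mini-batch. The full-batch guarantees carry over, up to a logarithmic factor, once the batch size has order $\lambda^{-3/2}$, and this order is necessary for the networks of Theorem 2. Below the threshold, the layers can weight the samples so differently that their average update is unstable for every learning rate. Other activations, typical data distributions and finite widths are natural subjects for further work.

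## Appendix

### A. Preliminaries

We use the Schur product theorem in the following form:

$$
0\preceq X\preceq X',\quad 0\preceq Y\preceq Y'\quad\Longrightarrow\quad 0\preceq X\odot Y\preceq X'\odot Y' .
\tag{6}
$$

In particular, $X\odot Y\succ0$ if $X\succ0$ and $Y\succeq0$ has a positive diagonal. Also, $X\odot Y\preceq xI$ if $0\preceq X\preceq xI$ and $Y\succeq0$ has diagonal entries at most one.

We also use the intrinsic-dimension Bernstein inequality [17, Theorem 7.7.1]. Let $X_k$ be independent centered symmetric matrices with $\lambda_{\max}(X_k)\le\ell$. Let $V\succeq\sum_k\mathbb EX_k^2$ and $v=\|V\|$. Then, for $t\ge\sqrt v+\ell/3$,

$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_kX_k\Big)\ge t\Big\}\le\frac{4\,\mathrm{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+\ell t/3}\Big).
\tag{7}
$$

The next lemma is a linear instance of the ODE method of stochastic approximation [18].

**Lemma 4.** *Let $r_{t+1}=(I-\eta_tP_t)r_t$ with a Robbins–Monro schedule. Suppose that the $P_t$ are uniformly bounded and independent of the nondegenerate Gaussian vector $r_0$, and that $\sum_t\eta_t(P_t-M)$ converges almost surely.*

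*If all eigenvalues of $M$ have positive real part, then $r_t\to0$ almost surely. If some eigenvalue has negative real part, then $\|r_t\|\to\infty$ almost surely.*

*Proof.* Cut time into consecutive windows, each ending as soon as its learning rates add up to at least one. These sums tend to one. The partial products $Y_t$ within a window, and their inverses, are uniformly bounded, and $Y_{t+1}-Y_t=O(\eta_t)$.

By summation by parts, the sums of $\eta_t(P_t-M)Y_t$ over initial parts of the $k$th window tend to zero uniformly as $k\to\infty$. Gronwall's inequality then shows that the product $U_k$ over the $k$th window tends to $e^{-M}$. In the first case, $e^{-M}$ is a strict contraction in some norm, which proves the claim.

In the second case, split $\mathbb R^N=E_1\oplus E_2$ into $M$-invariant subspaces, with $E_1$ corresponding to the eigenvalues of negative real part. Choose norms and numbers $\theta_1>\theta_2>1$ such that

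$$
|e^{-M}v_1|\ge\theta_1|v_1|\ \text{ on }E_1,\qquad |e^{-M}v_2|\le\theta_2|v_2|\ \text{ on }E_2 .
$$

For large $k$, the matrix $U_k$ preserves the cone $|v_2|\le|v_1|$, and on this cone it multiplies $|v_1|$ by at least $\theta_2$. All earlier factors are invertible, so $\|U_k\cdots U_1\|$ grows exponentially.

Condition on $(P_t)$. The component of $r_0$ along a top right singular vector of $U_k\cdots U_1$ is smaller than $k^{-2}$ in absolute value with probability $O(k^{-2})$. The Borel–Cantelli lemma gives divergence at the ends of the windows, and hence along the whole sequence. ∎

### B. Proof of Lemma 1

The change of the outputs in Algorithm 1 is unaffected by multiplying $g_l$ by a constant. We may therefore assume that all features have unit norm, so that all traces equal one. For each factor, put

$$
T^K_B(i,j)=\psi_i^\top(\Sigma_B+\rho I)^+\psi_j .
$$

Taking the inner product of the parameter update with the gradient of $f(x_i)$ gives the recursion, with

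$$
P_B(i,j)=\frac{b^{q-1}}{L}\,N_B(j,j)\sum_l\prod_{K\in\mathcal K_l}T_B^K(i,j).
$$

For $\rho>0$ we have $T^K_B=K_B/\rho$, which is the first formula in (4). The same computation with the full-batch matrices gives (3).

Write $B'+j$ for $B'$ with the index $j$ appended. Since the draws are independent and identically distributed,

$$
M(i,j)=\frac{b^qp_j}{L}\sum_l\mathbb E\prod_{K\in\mathcal K_l}T^K_{B'+j}(i,j).
\tag{8}
$$

As in leave-one-out analyses of ridge regression [19], the Sherman–Morrison formula gives

$$
T^K_{B'+j}(i,j)=\frac{K_{B'}(i,j)}{\rho+K_{B'}(j,j)} .
\tag{9}
$$

This proves (4). Equation (8) also holds for $\rho=0$. So does (9), by taking a limit, whenever its denominator is positive. ∎

### C. Proof of Lemma 2

For power series in $u$, write $F\ll F'$ if $F'-F$ has nonnegative coefficients. This implies $F\preceq F'$ on every training set. Among series with nonnegative coefficients, the relation is preserved by products and substitution. All kernels in (1) have nonnegative coefficients that sum to one. In this proof, $C$ may change from one occurrence to the next.

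We have $\kappa_0=\frac12+\frac1\pi\arcsin u$ and $\kappa_1=\frac1\pi+\int_0^u\kappa_0$. Hence the odd coefficients of $\kappa_0$ have order $k^{-3/2}$, and the even coefficients of $\kappa_1$ have order $k^{-5/2}$; see also [20].

Let $\kappa$ be either function and let $s\in\{3/2,5/2\}$ be its exponent. Put

$$
\Xi(u)=\sum_{k\ge0}(k+1)^{-s}u^k,\qquad \kappa^\flat(u)=\frac{\kappa(u)-\kappa(0)}{u}.
$$

Then

$$
\kappa\ll C\,\Xi,\qquad \Xi\ll C(\kappa+\kappa^\flat),\qquad u\,\Xi\ll C\,\Xi,\qquad \Xi^2\ll C\,\Xi .
$$

The last relation follows by splitting the convolution at its midpoint, since $s>1$.

Substitute $A=A_l$. As $A(0)\ge\beta$, we have $\beta\kappa^\flat(A)\ll A\kappa^\flat(A)\ll\kappa(A)$. Thus $\Xi(A)\ll C\kappa(A)$, and so

$$
\kappa(A)^2\ll C\kappa(A),\qquad A\,\kappa(A)\ll C\kappa(A).
$$

For $l<L$, this gives $G_l^2\ll CG_l$ and $A_lG_l\ll CG_l$, and hence $\Theta_l^2\ll C\Theta_l$. For the last layer, it gives $A_L^2\ll CA_L$. We may therefore take $K^\circ=\Theta_l$ for BD-NGD. For K-FAC, take $K^\circ=G_l$ if $l<L$, and $K^\circ=A_L$ if $l=L$.

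It remains to prove definiteness. All derivatives of $\kappa_0$ and $\kappa_1$ are positive at $\beta$, and $A_l\gg\beta+A_l'(0)u$ with $A_l'(0)>0$. Hence all coefficients of $G_l$ for $l<L$, of $A_l$ for $l\ge2$, and of every $\Theta_l$ are positive.

If $v^\top Kv=0$ for such a kernel, then $\sum_iv_ix_i^{\otimes k}=0$ for all $k\ge0$. So $\sum_iv_iF(x_i)=0$ for every polynomial $F$. Since the inputs are distinct, $v=0$. ∎

### D. Proof of Lemma 3

Fix a layer and a list $B'$, and write $Z=Z_{l,B'}$. By Lemma 2 and (6), $Z\succ0$. For a factor $K\in\mathcal K_l$, put

$$
s_j=1-K_{B'}(j,j),\qquad S=\mathrm{diag}(s_j).
$$

We bound $S$ as a pointwise multiplier, using the classical positivity criterion for multipliers of reproducing kernel spaces [21].

We have $s_j=\psi_j^\top Q\psi_j$ with $Q=\Sigma_{B'}(\Sigma_{B'}+\rho I)^{-1}$. Since $x^2/(x+\rho)^2\le x/(4\rho)$ for $x\ge0$,

$$
\|Q\|_F^2\le\frac{\mathrm{tr}\,\Sigma_{B'}}{4\rho}\le\frac1{4\lambda}.
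$$

For any $v$, the Cauchy–Schwarz inequality gives

$$
(v^\top s)^2=\Big\langle Q,\sum_jv_j\psi_j\psi_j^\top\Big\rangle_F^2\le\frac{v^\top(K\odot K)v}{4\lambda}.
$$

Thus $ss^\top\preceq(K\odot K)/(4\lambda)$. Applying Lemma 2 twice,

$$
SK^\circ S=ss^\top\odot K^\circ\preceq\chi^2K^\circ,\qquad \chi=\frac{C_0}{2\sqrt\lambda}.
\tag{10}
$$

For $X\succ0$, the inequalities $SXS\preceq\chi^2X$ and $SX^{-1}S\preceq\chi^2X^{-1}$ are equivalent, since both say that $\|X^{-1/2}SX^{1/2}\|\le\chi$. The diagonal of (10) also gives $|s_j|\le\chi$. Now

$$
(K^\circ_{B'})^{-1}=(K^\circ)^{-1}+N_{B'}/\rho,
$$

and $N_{B'}$ is diagonal. Hence (10) remains true with $K^\circ_{B'}$ in place of $K^\circ$. Taking the Hadamard product with the other conditioned factor, if there is one, gives

$$
\|Z^{-1/2}SZ^{1/2}\|\le\chi .
$$

The matrix $(1+\rho)^qD_{l,B'}$ is a product of $q\le2$ matrices of the form $(I-S/(1+\rho))^{-1}$, one for each factor. By assumption,

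$$
\frac{\chi}{1+\rho}\le\frac{C_0}{2b\lambda^{3/2}}\le\frac16 .
$$

Expanding in Neumann series, the diagonal matrix $\Delta=(1+\rho)^qD_{l,B'}-I$ satisfies

$$
\|Z^{1/2}\Delta Z^{-1/2}\|=\|Z^{-1/2}\Delta Z^{1/2}\|\le(6/5)^2-1<\tfrac12 .
$$

Consequently,

$$
|v^*Z\Delta w|\le\tfrac12(v^*Zv)^{1/2}(w^*Zw)^{1/2}.
$$

Apply this to $\Pi v$ and $\Pi w$, sum over the layers, take expectations, and use the Cauchy–Schwarz inequality. By (4), this is the claimed bound on $R=M-H$. ∎

### E. Proof of Theorem 1

We first locate the spectrum of $\bar P$. The nonzero eigenvalues of $\Pi^{1/2}\bar K\Pi^{1/2}$ are $x/(1+x/\lambda)\le\lambda$, where $x$ ranges over the nonzero eigenvalues of $\Sigma$. The diagonal entries of $\bar K$ lie in $(0,1]$. By (6) and Lemma 2, the spectrum of $\bar P$ lies in $(0,\Lambda]$.

**Lemma 5.** *Let $\lambda\le1$ and $\rho\ge25$. For each factor, $\frac12\bar K\preceq K_{B'}\preceq2\bar K$ with probability at least $1-16\lambda^{-1}e^{-\rho/35}$.*

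*Proof.* Put $\tilde\psi_j=(\Sigma+\lambda I)^{-1/2}\psi_j$. For each draw $j$ in $B'$, consider the centered matrix $b^{-1}(\tilde\psi_j\tilde\psi_j^\top-\mathbb E\tilde\psi\tilde\psi^\top)$. Its norm is at most $1/\rho$. The sum of the variances is at most $\rho^{-1}\Sigma(\Sigma+\lambda I)^{-1}$.

Raising the top eigenvalue of this bound to $1/\rho$ gives a matrix $V$ with $\|V\|=1/\rho$ and $\mathrm{tr}\,V\le2/(\rho\lambda)$. Apply (7) with $t=1/4$ to both signs of the sum. With the stated probability, the sum has norm at most $1/4$. Since $b\ge4$, on this event

$$
\tfrac12(\Sigma+\lambda I)\preceq\Sigma_{B'}/b+\lambda I\preceq2(\Sigma+\lambda I).
$$

Invert and use (2). ∎

*1) Comparison with the full batch.* We have $\rho\ge C\lambda^{-1/2}$. Choose $C\ge\max\{3C_0,25\}$ so large that the bounds of Lemma 5 hold for all factors simultaneously with probability at least $1-\lambda^2/2$.

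Let $\zeta(B')=4$ on this event, and $\zeta(B')=4/\lambda^2$ otherwise. We always have $K_{B'}\preceq K\preceq(2/\lambda)\bar K$. Hence (6) gives

$$
Z_{l,B'}\preceq\zeta(B')\bar Z_l,\qquad \mathbb E\zeta\le6,\qquad \mathbb EZ_{l,B'}\succeq\tfrac18\bar Z_l .
$$

Since $b/(1+\rho)\in[1/(2\lambda),1/\lambda]$, it follows that

$$
\tfrac1{32}\bar P\preceq H\preceq6\bar P
\tag{11}
$$

as self-adjoint operators for $\langle\cdot,\cdot\rangle_p$.

*2) Second moment of one step.* Let $B=(i_1,\dots,i_b)$, and put

$$
Z_B=\frac1L\sum_lZ_{l,B},\qquad \bar Z=\frac1L\sum_l\bar Z_l,\qquad w=N_Br .
$$

Conditioning on more data decreases each $K_B$. So $Z_B\preceq\zeta_B\bar Z$, where $\zeta_B=\min_k\zeta(B\setminus i_k)$ and $B\setminus i_k$ omits the $k$th draw. By (3) and (4),

$$
\|P_Br\|_{\bar P^{-1}}^2=\frac{w^\top Z_B\bar Z^{-1}Z_Bw}{b^2\lambda^q}\le\frac{\zeta_B\,w^\top Z_Bw}{b^2\lambda^q}.
$$

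For every factor,

$$
K_B[B,B]=\rho K[B,B]\,(K[B,B]+\rho I)^{-1}\preceq\rho I .
$$

By (6), $w^\top Z_Bw\le\rho\sum_kr_{i_k}^2$. Since $\zeta(B\setminus i_k)$ is independent of $i_k$,

$$
\mathbb E\|P_Br\|_{\bar P^{-1}}^2\le\frac{\Lambda}{b}\sum_k\mathbb E\big[\zeta(B\setminus i_k)\,r_{i_k}^2\big]\le6\Lambda\|r\|_p^2 .
\tag{12}
$$

*3) A Lyapunov function.* Divide $P_B$, $M$, $H$ and $\bar P$ by $\Lambda$, and multiply $\eta$ by $\Lambda$. We may thus assume $\Lambda=1$. Norms and adjoints below refer to $\langle\cdot,\cdot\rangle_p$.

Lemma 3 and (11) give $\mathrm{Re}\langle v,Mv\rangle_p\ge\gamma\|v\|_p^2/64$ and $\|M\|\le9$. Hence $X=\int_0^\infty e^{-sM^*}e^{-sM}\,ds$ satisfies

$$
XM+M^*X=I,\qquad \tfrac1{18}I\preceq X\preceq\tfrac{32}{\gamma}I .
\tag{13}
$$

We compare $X$ with $H^{-1}$ by a resolvent estimate of the kind used for sectorial operators [22]. Let $z=(\mathrm i\omega I+M)^{-1}v$, so that

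$$
\mathrm i\omega\|z\|_p^2+\langle z,Mz\rangle_p=\langle z,v\rangle_p .
$$

By Lemma 3, the real part gives $\|z\|_H\le2\|v\|_{H^{-1}}$. The imaginary part then gives $|\omega|\,\|z\|_p^2\le4\|v\|_{H^{-1}}^2$. For $|\omega|\ge18$, we also have $\|z\|_p\le2\|v\|_p/|\omega|$. Using $\gamma/32\preceq H\preceq6$, we obtain

$$
\frac{\|z\|_p^2}{\|v\|_{H^{-1}}^2}\le
\begin{cases}
128/\gamma,&|\omega|\le\gamma,\\
4/|\omega|,&\gamma<|\omega|<18,\\
24/\omega^2,&|\omega|\ge18.
\end{cases}
$$

By Plancherel's theorem,

$$
\|v\|_X^2=\frac1{2\pi}\int_{\mathbb R}\|z\|_p^2\,d\omega\le45\log(e/\gamma)\,\|v\|_{H^{-1}}^2 .
$$

Together with (11) and (12), this yields $\mathbb E\|P_Br\|_X^2\le8640\log(e/\gamma)\|r\|_p^2$. By (13) and the bound on $\eta$,

$$
\mathbb E\|(I-\eta P_B)r\|_X^2\le\|r\|_X^2-\frac\eta2\|r\|_p^2\le\Big(1-\frac{\eta\gamma}{64}\Big)\|r\|_X^2 .
$$

Iterating and using (13) once more proves (5). ∎

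### F. Proof of Theorem 2

Let $\mathcal L=\{1,\dots,L\}$ for BD-NGD and $\mathcal L=\{1,\dots,L-1\}$ for K-FAC. In both cases $\mathcal L$ has at least two elements, and the factors of its layers are nonconstant.

For a nonconstant factor $K$, define

$$
h_K=K-K(0),\qquad \sigma_K=h_K(1),\qquad s_K(z)=K(0)+\frac{h_K(z)^2}{\sigma_K}.
$$

We have $K(0)>0$ and $|h_K(z)|\le|z|\sigma_K$. Hence $1-s_K(z)\ge\sigma_K(1-z^2)$ on $[-1,1]$. For $\vartheta\in[0,1]$ and $l\in\mathcal L$, put

$$
k_l(u)=\prod_{K\in\mathcal K_l}h_K(u),\qquad d_l(z)=\prod_{K\in\mathcal K_l}\frac1{1-\vartheta s_K(z)},\qquad \Phi(u,z)=\sum_{l\in\mathcal L}k_l(u)d_l(z),
$$

and

$$
\Psi_\vartheta(u,z)=\frac{\partial_u\log\Phi(u,z)-\partial_u\log\Phi(u,0)}{\vartheta}.
$$

For fixed $(u,z)\in(0,\frac18)\times(0,\frac12)$, the numerator is smooth in $\vartheta$ and vanishes at $\vartheta=0$. So $\Psi_\vartheta(u,z)$ extends continuously to $\vartheta\in[0,1]$.

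**Lemma 6.** *For every $\vartheta\in[0,1]$, the function $\Psi_\vartheta$ is not identically zero on $(0,\frac18)\times(0,\frac12)$.*

Proof: Appendix I.

By compactness of $[0,1]$, there are a finite set $\mathcal U$ of pairs $(u,z)$ and a constant $c_0>0$ such that, for each $\vartheta$, some pair in $\mathcal U$ has $u|\Psi_\vartheta(u,z)|\ge c_0$. We fix $\mathcal U$. The constants in $O(\cdot)$ below depend only on $L$ and $\beta$.

*1) The training set.* Let $\Gamma$ be a large constant, chosen at the end. Put $b_0=8\Gamma^2$ and $c=b_0^{-1/2}$. The hypotheses give $b\ge b_0\max\{1,\rho^3\}$, and hence

$$
b\ge\Gamma^2(1+\rho)^3 .
\tag{14}
$$

Set $\vartheta=1/(1+\rho)$ and $m=\lceil\Gamma/\vartheta^2\rceil$. Choose $(u,z)\in\mathcal U$ for this $\vartheta$, and put

$$
\delta=-\frac{\vartheta}{\sqrt\Gamma}\,\mathrm{sign}\,\Psi_\vartheta(u,z),\qquad \xi_1^2=ue^{-\delta},\qquad \xi_2^2=ue^{\delta},\qquad z_1=0,\qquad z_2=z,
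$$

with $\xi_1,\xi_2>0$.

The anchors are $e_1,\dots,e_m$. The probes are

$$
x_{\tau,\varsigma,k}=\xi_\tau e_\varsigma+z_\tau e_k+\sqrt{1-\xi_\tau^2-z_\tau^2}\;e_{\tau,\varsigma,k},\qquad \tau\in\{1,2\},\ \ \varsigma\in\{+,-\},\ \ 1\le k\le m .
$$

Here the vectors $e_k$, $e_+$, $e_-$ and $e_{\tau,\varsigma,k}$ are all orthonormal. The $N=5m$ inputs are linearly independent unit vectors. Each anchor has probability $(1-\varepsilon)/m$, and each probe has probability $\varepsilon/(4m)$.

*2) Reduction by symmetry.* Permuting the indices $k$, or exchanging the two signs, preserves all inner products and probabilities. So $M$ commutes with these operations.

Consider the vectors that are invariant under the permutations and odd under the exchange. They form a two-dimensional $M$-invariant space. A basis is $v_1,v_2$, where $v_\tau$ equals $\varsigma$ at the probes $(\tau,\varsigma,k)$ and vanishes elsewhere.

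Let $\mathsf M$ be the matrix of $M$ in this basis. By (8), as $\varepsilon\downarrow0$ the matrix $4L(1+\rho)^q\mathsf M/(\varepsilon b^q)$ tends to the matrix $\mathsf M^0$ with entries

$$
\mathsf M^0_{\tau'\tau}=\frac1m\sum_{k=1}^m\sum_{\varsigma}\varsigma\sum_{l=1}^L\mathbb E\prod_{K\in\mathcal K_l}(1+\rho)\,T^K_{B'+j}(i,j).
\tag{15}
$$

Here $i=(\tau',+,1)$, $j=(\tau,\varsigma,k)$, and $B'$ now consists of $b-1$ uniformly drawn anchors. It suffices to prove that $\det\mathsf M^0<0$. Then $\det\mathsf M<0$ for small $\varepsilon$, so $M$ has a negative eigenvalue.

*3) Conditioning on the anchors.* Fix a nonconstant factor $K$, and write $h=h_K$ and $\sigma=\sigma_K$. Let $n_k$ be the multiplicity of anchor $k$ in $B'$. Put

$$
w_k=\frac1{\sigma+\rho/n_k},\qquad \nu=\Big(\frac1{K(0)}+\sum_kw_k\Big)^{-1},
$$

with $w_k=0$ if $n_k=0$.

A Gaussian process with kernel $K$ is the sum of a random constant of variance $K(0)$ and an independent process with kernel $h$. The latter has independent values at the anchors. At a probe with index $k$, it is uncorrelated with its values at all anchors other than $e_k$. Given the observations, the constant has variance $\nu$.

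Condition first on the constant, and use the law of total covariance. For probes $i=(\tau',\varsigma',k')$ and $j=(\tau,\varsigma,k)$, possibly equal, this gives

$$
K_{B'}(i,j)=h(x_i^\top x_j)-\mathbf 1_{k=k'}\,h(z_\tau)h(z_{\tau'})w_k+\nu\big(1-h(z_\tau)w_k\big)\big(1-h(z_{\tau'})w_{k'}\big).
\tag{16}
$$

Since $0\le w_k\le1/\sigma$, the last term lies in $[0,\nu]$, and $K_{B'}(j,j)\ge\frac34\sigma$. Thus (9) applies, also for $\rho=0$, and

$$
(1+\rho)\,T^K_{B'+j}(i,j)=\frac{K_{B'}(i,j)}{1-\vartheta\,(1-K_{B'}(j,j))}=O(1).
\tag{17}
$$

By (14), each $n_k$ has mean

$$
\frac{b-1}{m}\ge\frac{\Gamma(1+\rho)}{4}\ge\sqrt{\Gamma m/32}.
$$

By the Chernoff bound, $n_k$ is below half its mean with probability at most $e^{-(b-1)/(8m)}$. For large $\Gamma$, all $n_k$ are therefore at least half their mean with probability at least $1-1/m$.

On this event, $\rho/n_k\le8/\Gamma$. Hence $w_k=1/\sigma+O(1/\Gamma)$ and $\nu=O(1/m)$, and (16) gives

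$$
1-K_{B'}(j,j)=s_K(z_\tau)+O(1/\Gamma).
$$

Off this event, $\nu\le1$ and the denominators in (17) remain bounded away from zero. Since $1/m\le\vartheta^2/\Gamma$, we conclude that $\mathbb E\nu=O(1/m)$ and that, for $l\in\mathcal L$,

$$
\tilde d_{l,\tau}:=\mathbb E\prod_{K\in\mathcal K_l}\frac1{1-\vartheta(1-K_{B'}(j,j))}=d_l(z_\tau)+O(\vartheta/\Gamma).
\tag{18}
$$

By symmetry, $\tilde d_{l,\tau}$ is the same for all probes $j$ of class $\tau$.

*4) The determinant.* The terms with $k=1$ contribute $O(1/m)$ to (15). For K-FAC, so does the last layer, because its constant factor has

$$
(1+\rho)\,T^{G_L}_{B'+j}(i,j)=\frac{1+\rho}{b+\rho}\le\frac1m .
$$

For $k\ne1$, the inner product $x_i^\top x_j$ equals $\xi_\tau\xi_{\tau'}$ if $\varsigma=+$, and zero if $\varsigma=-$. By (16)–(18),

$$
\mathsf M^0_{\tau'\tau}=F_\tau(\xi_\tau\xi_{\tau'})+O(1/m),\qquad F_\tau=\sum_{l\in\mathcal L}\tilde d_{l,\tau}k_l .
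$$

For large $\Gamma$, these four entries are positive and bounded away from zero. Since $\xi_1\xi_2=u$, Taylor's formula and (18) give

$$
\begin{aligned}
\log\frac{\mathsf M^0_{11}\mathsf M^0_{22}}{\mathsf M^0_{21}\mathsf M^0_{12}}
&=\log\frac{F_1(ue^{-\delta})}{F_1(u)}+\log\frac{F_2(ue^{\delta})}{F_2(u)}+O(1/m)\\
&=\delta u\vartheta\big(\Psi_\vartheta(u,z)+O(1/\Gamma)\big)+O(\delta^2+1/m)\\
&\le\vartheta^2\Big(-\frac{c_0}{\sqrt\Gamma}+O(1/\Gamma)\Big).
\end{aligned}
$$

This is negative for a sufficiently large constant $\Gamma$, independent of $b$ and $\lambda$. Hence $\det\mathsf M^0<0$.

*5) Divergence.* Let $v^*M=\omega v^*$ with $v\ne0$ and $\mathrm{Re}\,\omega=-a<0$. Independence of the batches gives

$$
\mathbb E[v^*r_t\mid r_0]=\prod_{s<t}(1-\eta_s\omega)\,v^*r_0,\qquad |1-\eta_s\omega|\ge1+a\eta_s .
$$

The vector $r_0$ is Gaussian with covariance $A_L\succ0$, so $\mathbb E|v^*r_0|^2>0$. Jensen's inequality proves conclusion 1.

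Under a Robbins–Monro schedule, $\sum_t\eta_t(P_{B_t}-M)$ is an $L^2$-bounded martingale and converges almost surely. Lemma 4 proves conclusion 2. ∎

### G. Proof of Corollary 2

We use the relation $\ll$ from Appendix C. We have $\kappa_1\ll\frac1\pi+u\kappa_0$, and the constant coefficient of $A_l\kappa_0(A_l)$ is at least $\beta/2$. Therefore

$$
A_{l+1}\ll(1+2/\beta)\,A_l\kappa_0(A_l).
$$

Multiplying by $G_{l+1}$ gives $\Theta_{l+1}\ll(1+2/\beta)\Theta_l$. Thus $\mu_1=\lambda_{\min}(\Theta_1\Pi)$ is at least a constant multiple of $\mu$.

Keeping only the first layer in (3) gives $\gamma\ge L^{-1}\mu_1/(\mu_1+\lambda)$. Now apply Theorem 1 with the largest permitted learning rate. ∎

### H. Proof of Corollary 3

Extend the batches to negative times, so that the moving average is stationary. Starting the average from the first batch instead changes the update matrix $P_t$ by $O((1-\alpha)^t)$, which does not affect the argument.

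Put $\tilde b=b/\alpha$ and $\rho=\tilde b\lambda$. The average is $\tilde b^{-1}$ times a weighted sum of outer products, in which a draw made $s$ iterations ago has weight $(1-\alpha)^s$. Let $B'$ denote this weighted list with one draw of the current batch removed. Its total weight is $\tilde b-1$. Then (8) and (9) hold for $M=\mathbb EP_t$, with $\tilde b$ in place of $b$.

The proof of Lemma 3 uses only that the weights are nonnegative with total at most $\tilde b$. So in case 1, all eigenvalues of $M$ have positive real part.

Steps 1–4 of Appendix F also apply. The limit $\varepsilon\downarrow0$ holds by bounded convergence, since $\lambda>0$. Each $n_k$ is a sum of independent variables in $[0,1]$ with total mean $(\tilde b-1)/m$, so the same Chernoff bound holds. Thus in case 2, $M$ has a negative eigenvalue.

It remains to check the hypothesis of Lemma 4, for which we use the decomposition of [23]. Let $\mathcal F_t$ be generated by the batches up to time $t$. Then

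$$
P_t-M=\sum_{s\ge0}\Delta_{t,s},\qquad \Delta_{t,s}=\mathbb E[P_t\mid\mathcal F_{t-s}]-\mathbb E[P_t\mid\mathcal F_{t-s-1}].
$$

Since $\lambda>0$, the update is a Lipschitz function of the averaged matrices. Hence $\|\Delta_{t,s}\|=O((1-\alpha)^s)$, with a constant that may depend on the instance.

For fixed $s$, the series $\sum_t\eta_t\Delta_{t,s}$ is an $L^2$-bounded martingale. By Doob's inequality, its maximal function has $L^2$ norm $O((1-\alpha)^s)$. These bounds are summable in $s$, so $\sum_t\eta_t(P_t-M)$ converges almost surely. ∎

### I. Proof of Lemma 6

*1) The first layer cannot cancel.* We claim that if $\sum_{l\in\mathcal L}c_lk_l$ vanishes on $(0,\frac18)$, then $c_1=0$.

Let $u_*=-(1+\beta)/(1-\beta)$, so that $A_1(u_*)=-1$. On $(u_*,1)$, all $A_l$ take values in $(-1,1)$. All kernels in (1) are therefore real analytic there, and the identity extends to this interval.

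Let $u\downarrow u_*$. We have $\kappa_1(-1)=0$, and $\kappa_1'=\kappa_0$ is bounded. So for $l\ge2$, the functions $A_l$ have limits in $[\beta,1)$ and bounded derivatives. It follows that $k_l'$ stays bounded for $l\ge2$.

On the other hand, $G_1=\kappa_0(A_1)G_2$ has a derivative that tends to $+\infty$. For BD-NGD, $k_1=A_1G_1-\Theta_1(0)$. For K-FAC, $k_1=(1-\beta)u\,(G_1-G_1(0))$. In both cases $k_1'\to-\infty$. This proves the claim.

*2) A consequence of $\Psi_\vartheta\equiv0$.* Define

$$
\phi_l(z)=\frac{d_l(z)/d_l(0)-1}{\vartheta}.
$$

At $\vartheta=0$, this means $\phi_l(z)=\sum_{K\in\mathcal K_l}(s_K(z)-s_K(0))$. Let $\bar\phi(u,z)$ be the average of the $\phi_l(z)$ with weights proportional to $k_l(u)d_l(0)$. Then

$$
\Psi_\vartheta=\frac{\partial_u\bar\phi}{1+\vartheta\bar\phi}.
$$

Suppose that $\Psi_\vartheta\equiv0$. Then $\bar\phi$ does not depend on $u$, and

$$
\sum_{l\in\mathcal L}k_l(u)\,d_l(0)\,\big(\phi_l(z)-\bar\phi(z)\big)=0 .
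$$

Step 1 gives $\bar\phi=\phi_1$. Fixing $u$, we obtain numbers $\omega_l>0$ that sum to one and satisfy

$$
\phi_1(z)=\sum_{l\in\mathcal L,\ l\ge2}\omega_l\phi_l(z).
\tag{19}
$$

By analyticity, (19) holds for all $z\in(-1,1)$. For $\vartheta>0$, it can be rewritten as

$$
d_1(z)=\sum_{l\in\mathcal L,\ l\ge2}\omega_l'\,d_l(z),\qquad \omega_l'>0 .
\tag{20}
$$

*3) Contradiction.* As $z\uparrow1$, the recursion (1) gives

$$
1-A_l(z)=(1-\beta)^l(1-z)+O((1-z)^{3/2}),\qquad 1-G_l(z)=\varphi_l\sqrt{1-z}+O(1-z),
$$

where

$$
\varphi_l=\frac{\sqrt2}{\pi}\sum_{j=l}^{L-1}(1-\beta)^{j/2}.
$$

The numbers $\varphi_l$ are strictly decreasing in $l$. Since $1-s_K=(1-K)\big(2-(1-K)/\sigma_K\big)$, for both methods

$$
\sum_{K\in\mathcal K_l}(1-s_K(z))=2\varphi_l\sqrt{1-z}+O(1-z).
\tag{21}
$$

We distinguish four cases.

- Let $\vartheta=0$. Comparing the coefficients of $\sqrt{1-z}$ in (19) gives $\varphi_1=\sum_{l\ge2}\omega_l\varphi_l<\varphi_1$, a contradiction.

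- Let $0<\vartheta<1$. By (21),
$$
d_l(z)=(1-\vartheta)^{-q}\Big(1-\frac{2\vartheta\varphi_l}{1-\vartheta}\sqrt{1-z}+O(1-z)\Big).
$$
Then (20) forces both $\sum\omega_l'=1$ and $\sum\omega_l'\varphi_l=\varphi_1$, which is again impossible.

- Let $\vartheta=1$, for BD-NGD. As $z\uparrow1$, the function $d_L$ has order $(1-z)^{-1}$, whereas $d_1$ has order $(1-z)^{-1/2}$. All terms in (20) are positive, so (20) fails.

- Let $\vartheta=1$, for K-FAC. As $z\downarrow-1$, we have $1-s_{A_1}(z)=(1-\beta)(1-z^2)\to0$, so $d_1\to\infty$. The factors of the layers $2\le l<L$ have only positive coefficients, by Appendix C. Hence $|h_K(-1)|<\sigma_K$ for these factors, and the right side of (20) stays bounded.

Each case contradicts $\Psi_\vartheta\equiv0$. ∎
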